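# A Sharp Average Cost Bound for Stochastic MPC with Occasionally Infeasible Candidate Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The constraint-tightening Stochastic Model Predictive Control scheme of Lorenzen, Allgöwer, Dabbene and Tempo lets the previous plan become infeasible with probability $\epsilon_f$. We determine how much average performance this can cost. For every bounded, zero mean i.i.d. disturbance, the worst-case excess cost per unit Lipschitz constant, over all plants, constraints and stabilizing gains, equals an explicit transport cost. For each fixed disturbance it is $o(\epsilon_f)$ as $\epsilon_f\to0$, which improves the published linear rate. It is infinite once $\epsilon_f$ exceeds the Tukey depth of the mean. For suitably skewed disturbances, the published bound therefore fails by an arbitrary factor at arbitrarily small $\epsilon_f$. For the LQ-optimal gain we find the sharp coefficient in the corresponding finite-time bound, and construct horizon-dependent plants in which the excess lasts exponentially long in the horizon.

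## I. Introduction

Performance guarantees in Stochastic Model Predictive Control (SMPC) usually rest on a candidate solution, obtained by shifting the previous plan and correcting it with a linear feedback. If the candidate is feasible for every disturbance, as in [3], the average cost is at most the average cost $\sigma^2$ of that feedback. This inequality has become the usual benchmark [4]. Robust feasibility of the candidate is restrictive, however, and a constraint on the first step already suffices for recursive feasibility [5].

In [1], a first step constraint is combined with a stochastic tightening, and the candidate may fail with probability $\epsilon_f$. Theorem 1 of [1] states that

$$\lim_{t\to\infty}\frac1t\sum_{k=0}^t\mathbb E\|x_k\|_Q^2\le(1-\epsilon_f)\sigma^2+\epsilon_fL\bar w, \tag{1}$$

where $L$ is the Lipschitz constant of the optimal value function and $\bar w$ is the largest disturbance norm. Remark 4 of [1] adds that the bound $\sigma^2$ holds when the terminal region is robustly invariant.

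The journal version [2] restates (1) and makes $\epsilon_f$ a tuning parameter. For the LQ-optimal gain, under further assumptions, it also proves convergence to the minimal robust invariant set. That argument is extended to input-to-state stable systems in [6], where it is noted that average performance bounds need not come with a guarantee of tightness. A related Lipschitz argument is used for a different scheme in [7]. We know of no lower bound that complements (1), and of no improvement of (1) for a general gain.

This paper identifies, for every disturbance distribution, the best possible bound of this type. The coefficient $\epsilon_f\bar w$ must be replaced by a quantity $\Gamma(\epsilon_f)$: the cost of moving the disturbance into the least favorable convex set of probability at least $1-\epsilon_f$, *while keeping its mean at zero*. We prove the following.

- The average cost is at most $\sigma^2+\Gamma(\epsilon_f)(L+L_P)$, where $L_P$ is a Lipschitz constant of the terminal cost on the disturbance set. For every distribution and every horizon $T\ge3$, no smaller nonnegative coefficient is valid. In the examples showing this, $\sigma^2$ and $L_P$ are negligible, the terminal region is robustly invariant, and the gain is stabilizing but not LQ-optimal.
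- For a fixed distribution, $\Gamma(\epsilon)=o(\epsilon)$. For the truncated Gaussian of [1], the order is $\epsilon^{5/3}$.
- Above the Tukey depth [8] of the mean, $\Gamma$ is infinite. In particular, (1) and the claim of Remark 4 are false in general.
- For the LQ-optimal gain, the zero mean condition drops out. The resulting finite-time bound is again sharp.

Section II recalls the scheme. Section III derives the upper bounds and constructs the matching examples. Section IV evaluates the bound for specific distributions, and Section V concludes.

*Notation.* We write $[A]_j$ for the $j$-th row of $A$, $\|\cdot\|$ for the Euclidean norm, $\|x\|_Q^2=x^\top Qx$ and $t_+=\max\{t,0\}$. For a bounded real random variable $X$ and $\alpha\in[0,1)$, let $q_\alpha(X)=\min\{t:\mathbb P\{X>t\}\le\alpha\}$.

## II. Problem Setup

The plant is

$$x_{k+1}=Ax_k+Bu_k+B_ww_k. \tag{2}$$

The $w_k$ are independent copies of a bounded, zero mean random vector $W\in\mathbb R^d$ that is not almost surely zero. Let $\mathbb W$ be the convex hull of its support and $\bar w=\max_{w\in\mathbb W}\|w\|$. Expressing $B_ww$ in an orthonormal basis of the range of $B_w$, we may assume $B_w^\top B_w=I$.

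The stage cost is $\ell(x,u)=\|x\|_Q^2+\|u\|_R^2$ with $Q,R\succ0$, and the constraints are

$$\mathbb P\{[H]_jx_k\le[h]_j\}\ge1-[\varepsilon]_j,\qquad Gu_k\le g. \tag{3}$$

### Receding Horizon Optimization

Let $A_{cl}=A+BK$ be Schur stable, and let $P=A_{cl}^\top PA_{cl}+Q+K^\top RK$. At a state $x$, the nominal prediction and the prediction error obey

$$z_{l+1}=Az_l+Bv_l,\quad z_0=x,\qquad e_{l+1}=A_{cl}e_l+B_ww_l,\quad e_0=0.$$

For levels $[\varepsilon]_j,\epsilon_u,\epsilon_T\in[0,1)$, the tightened constraints of [1] are

$$\begin{aligned}
[H]_jz_l+q_{[\varepsilon]_j}([H]_je_l)&\le[h]_j,&&1\le l<T,\\
[G]_jv_l+q_{\epsilon_u}([G]_jKe_l)&\le[g]_j,&&0\le l<T,\\
[H_T]_jz_T+q_{\epsilon_T}([H_T]_je_T)&\le[h_T]_j.
\end{aligned} \tag{4}$$

(The last line is written as in [2], without a misprinted factor $K$.) The terminal region $\mathbb X_T=\{x:H_Tx\le h_T\}$ is a robust positively invariant polytope for $u=Kx$. On it, $v_0=Kx$ satisfies the input constraint for $l=0$ and the state constraint for $l=1$.

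Let $C_T$ be the set of pairs $(x,v_0)$ that extend to a solution of (4). The first step set is a bounded polytope $C_T^\infty\subseteq C_T$ whose state projection $\mathbb F$ contains $Ax+Bu+B_w\mathbb W$ for all $(x,u)\in C_T^\infty$.

**Definition 1 (Design).** For a given $W$, a *design* is any choice of the remaining data above. At $x\in\mathbb F$, its controller applies the first input of the minimizer $v^*$ of

$$V(x)=\min_v\ \sum_{l=0}^{T-1}\ell(z_l,v_l)+\|z_T\|_P^2\quad\text{s.t. (4) and }(x,v_0)\in C_T^\infty. \tag{5}$$

The function $V$ is continuous and piecewise quadratic [9]. Let $L$ be its Lipschitz constant on $\mathbb F$, and put

$$\sigma^2=\mathbb E\|B_wW\|_P^2,\qquad L_P=2\max_{w\in\mathbb W}\|B_w^\top PB_ww\|.$$

With $v_T^*=Kz_T^*$, the *candidate* at the successor state $z_1^*+B_ww$ is $\tilde v_l=v_{l+1}^*+KA_{cl}^lB_ww$, $0\le l<T$. The set $F(x)$ of those $w\in\mathbb W$ for which it is feasible in (5) is compact and convex. As in [1],

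$$\epsilon_f=\sup_{x\in\mathbb F}\mathbb P\{W\notin F(x)\}.$$

## III. Main Results

Throughout this section, $W$ is fixed and $\epsilon\in(0,1)$.

### A. Upper Bounds

The nominal states of the candidate are $z^*_{l+1}+A_{cl}^lB_ww$, where $z^*_{T+1}=A_{cl}z_T^*$. By the Lyapunov equation, its cost is

$$V(x)-\ell(x,v_0^*)+\lambda(x)^\top w+\|B_ww\|_P^2 \tag{6}$$

for some vector $\lambda(x)$. The proof of (1) drops the linear term after conditioning on $W\in F(x)$. The conditional mean of $W$ need not vanish, however. We keep the Lyapunov argument of [1] and account for restoring the mean.

**Definition 2.** Let $F$ range over the compact convex subsets of $\mathbb W$ with $\mathbb P\{W\notin F\}\le\epsilon$, and let $\pi$ range over the measurable maps $\mathbb W\to F$. With $\inf\emptyset=\infty$, define

$$\Gamma(\epsilon)=\sup_F\ \inf_{\pi:\ \mathbb E\pi(W)=0}\mathbb E\|W-\pi(W)\|,\qquad \Delta(\epsilon)=\sup_F\ \mathbb E\operatorname{dist}(W,F). \tag{7}$$

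Note that $\Delta\le\Gamma$.

**Proposition 1.** For every design with $\epsilon_f\le\epsilon$, every $x_0\in\mathbb F$ and every $t\ge1$,

$$\sum_{k=0}^{t-1}\mathbb E\,\ell(x_k,u_k)\le V(x_0)+t\,(\sigma^2+\mathcal E) \tag{8}$$

holds with each of the following choices:

(a) $\mathcal E=\Gamma(\epsilon)(L+L_P)$;

(b) $\mathcal E=2\epsilon L\bar w$, if $W$ is symmetric and $\epsilon<1/2$;

(c) $\mathcal E=\Delta(\epsilon)L_0$, if $K$ is LQ-optimal and $L_0$ is the Lipschitz constant of $V_0=V-\|\cdot\|_P^2$ on $\mathbb F$.

*Proof.* Fix $x\in\mathbb F$ and write $u=v_0^*$ and $x^+=z_1^*+B_wW$. Let $\pi:\mathbb W\to F(x)$ have zero mean. Both $x^+$ and $z_1^*+B_w\pi(W)$ lie in $\mathbb F$, and at the second point $V$ is at most (6) evaluated at $\pi(W)$. Hence

$$\mathbb EV(x^+)\le V(x)-\ell(x,u)+\mathbb E\|B_w\pi(W)\|_P^2+L\,\mathbb E\|W-\pi(W)\|. \tag{9}$$

For (a), use $\mathbb E\|B_w\pi(W)\|_P^2\le\sigma^2+L_P\mathbb E\|W-\pi(W)\|$ and take the infimum over $\pi$. Summing over time and using $V\ge0$ gives (8).

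For (b), the convex symmetric set $F'=F(x)\cap(-F(x))$ has probability at least $1-2\epsilon>0$, so it contains $0$. Apply (9) to $\pi(w)=w\mathbf 1_{F'}(w)$.

For (c), let $\Psi=R+B^\top PB$. The cost in (5) equals $\|x\|_P^2+\sum_{l<T}\|v_l-Kz_l\|_\Psi^2$. The candidate shifts the sequence $v_l-Kz_l$ and appends a zero. Thus $V_0(z_1^*+B_ww)\le V_0(x)-\|u-Kx\|_\Psi^2$ on $F(x)$, and so

$$\mathbb EV_0(x^+)\le V_0(x)-\|u-Kx\|_\Psi^2+L_0\Delta(\epsilon).$$

Add the identity $\mathbb E\|x^+\|_P^2=\|x\|_P^2-\ell(x,u)+\|u-Kx\|_\Psi^2+\sigma^2$ and sum over time. ∎

### B. Evaluating the Transport Cost

Let $\epsilon^*=\inf_c\mathbb P\{c^\top W\le0\}$ be the Tukey depth of the mean.

**Proposition 2.**

(a) $\Gamma(\epsilon)\le\mathbb E\|W\|$ if $\epsilon<\epsilon^*$, and $\Gamma(\epsilon)=\infty$ if $\epsilon>\epsilon^*$.

(b) As $\epsilon\to0$, $\Gamma(\epsilon)=O(\Delta(\epsilon))$ and $\Delta(\epsilon)=o(\epsilon)$.

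(c) If $d=1$ and $\epsilon<\epsilon^*$, then $\Gamma(\epsilon)=2\max_\pm\mathbb E(\pm W-q_\epsilon(\pm W))_+$, and $L_P$ may be omitted in Proposition 1(a).

(d) If $\mathbb W$ is a ball on which $W$ has a density bounded above and away from zero, then $\Gamma(\epsilon)$ and $\Delta(\epsilon)$ are $\Theta(\epsilon^{(d+3)/(d+1)})$ as $\epsilon\to0$.

*Proof.* (a) If $0\notin F$, some $c^\top w$ is positive on $F$, so $\mathbb P\{W\notin F\}\ge\epsilon^*$. For $\epsilon<\epsilon^*$ we can therefore always take $\pi=0$. For $\epsilon>\epsilon^*$ there are $c$ and $t>0$ with $\mathbb P\{c^\top W<t\}\le\epsilon$. No map into $F=\mathbb W\cap\{c^\top w\ge t\}$ has zero mean.

(b) Cover the support of $W$ by finitely many balls of radius $\delta$ centered in it. Each has positive probability, so for small $\epsilon$ every admissible $F$ meets all of them. By convexity, all of $\mathbb W$ is then within $2\delta$ of $F$. This gives $\Delta(\epsilon)\le2\delta\epsilon$.

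The mean lies in the relative interior of $\mathbb W$. Within its span, $\mathbb W$ thus contains a centered ball of some radius $2R_0$. If $2\delta\le R_0$, comparing support functions shows that $F$ contains the centered ball of radius $R_0$.

Let $\Pi$ be the projection onto $F$ and $m=\mathbb E\Pi(W)$, so that $\|m\|\le\Delta(\epsilon)$. If $m=0$, take $\pi=\Pi$. Otherwise take

$$\pi=(1-t)\Pi-tR_0\,m/\|m\|,\qquad t=\|m\|/(R_0+\|m\|).$$

This map has values in $F$, zero mean, and cost at most $(1+2\bar w/R_0)\Delta(\epsilon)$.

(c) Here $F=[a,b]$ contains $0$. Since $W-\pi(W)$ has zero mean, its positive and negative parts have equal expectations. Hence

$$\mathbb E|W-\pi(W)|\ge2\max\{\mathbb E(W-b)_+,\ \mathbb E(a-W)_+\}.$$

Suppose the first term is the larger one; the other case is symmetric. Since $\mathbb E(-W)_+=\mathbb EW_+\ge\mathbb E(W-b)_+$, some $a'\in[a,0]$ satisfies $\mathbb E(a'-W)_+=\mathbb E(W-b)_+$. The projection onto $[a',b]$ has zero mean and attains equality. It also satisfies $|\pi(w)|\le|w|$, so $L_P$ is not needed in (9). Finally, the smallest admissible $b$ is $q_\epsilon(W)$ and the smallest admissible $-a$ is $q_\epsilon(-W)$.

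(d) We use the cap estimate familiar from floating bodies [10]: a cap of small height $t$ has probability $\Theta(t^{(d+1)/2})$. If a point of $\mathbb W$ has distance $t$ from $F$, then $F$ misses an open cap of height $t$. So $t=O(\epsilon^{2/(d+1)})$, which bounds $\Delta$ from above.

Conversely, remove a cap of probability $\epsilon$. The cap of half its height has probability $\Theta(\epsilon)$ and distance $\Theta(\epsilon^{2/(d+1)})$ from what remains. Part (b) transfers the estimate to $\Gamma$. ∎

The lower bound uses a dual description of Kantorovich–Rubinstein type. After permuting coordinates, assume that $[W]_1$ is not almost surely zero.

**Proposition 3.** For $0<\theta<\Gamma(\epsilon)$ there are $c\in\mathbb R^d$ and a finite maximum $\phi(w)=\max_j(\xi_j^\top w+\alpha_j)$ with

$$\|\xi_j\|\le1,\qquad\mathbb P\{\phi(W)>c^\top W\}\le\epsilon,\qquad\gamma:=\mathbb E\phi(W)>\theta. \tag{10}$$

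They can be chosen so that $c^\top W$ is not almost surely zero.

*Proof.* Choose $F$ for which the infimum in (7) exceeds $\theta$. This infimum equals

$$\inf_\pi\sup_c\ \mathbb E\{\|W-\pi(W)\|+c^\top\pi(W)\},$$

where $\pi$ now ranges over all maps into $F$. These maps form a convex, weakly compact subset of $L^2$. The objective is convex and weakly lower semicontinuous in $\pi$, and affine in $c$. By Sion's minimax theorem [11], the infimum and supremum can be exchanged.

Minimizing pointwise gives a $c$ with $\mathbb E\phi_c(W)>\theta$, where

$$\phi_c(w)=\min_{w'\in F}\{\|w-w'\|+c^\top w'\}.$$

The function $\phi_c$ is convex, 1-Lipschitz, and at most $c^\top w$ on $F$. Let $\phi\le\phi_c$ be the maximum of supporting affine functions at the points of a sufficiently fine finite net of $\mathbb W$. Then (10) holds.

If $c^\top W=0$ almost surely, replace $\phi$ by $(1-t)\phi+t[w]_1$ and $c^\top w$ by $(1-t)c^\top w+t[w]_1$, with small $t>0$. ∎

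### C. A Worst-Case Design

Fix $\phi$ and $c$ as in Proposition 3, a horizon $T\ge3$, and $\delta\in(0,\gamma)$. Let $S=[-2\bar w,2\bar w]^d$ and

$$U=\max_{s\in S}(|\phi(s)|+|c^\top s|),\qquad\beta=2U/\delta,\qquad M=(\beta+1)U.$$

Let $\underline r\le0\le\bar r$ be the minimum and maximum of $c^\top w$ on $\mathbb W$, and let $D=\max_{w\in\mathbb W}(\phi(w)-c^\top w)$. All of $\gamma$, $|\underline r|$, $\bar r$ and $D$ are at most $U$.

By a theorem of Lévy [12], an almost surely convergent series of independent terms has no atom if the product of the largest point masses of its terms is zero. This applies to $Z=\sum_{i\ge0}2^{-i}[w_i]_1$. We can therefore fix $\Lambda>0$ with

$$8U^2\,\mathbb P\{\Lambda|Z|\le3M\}\le\delta^2/2.$$

The last parameter is a small $\tau>0$, and $\rho=1-\tau$. Constants in $O(\tau)$ may depend on everything fixed so far.

The state is $x=(s,\zeta,b,y,\hat s,\hat b,\hat r)\in\mathbb R^{2d+5}$ and the input is $u=(r,a)\in\mathbb R^2$. The dynamics are

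$$s^+=w,\quad\zeta^+=\tfrac12\zeta+\Lambda[s]_1,\quad b^+=a,\quad y^+=\rho y+\tau r,\quad(\hat s,\hat b,\hat r)^+=(s,b,r). \tag{11}$$

The gain $Kx=(c^\top s,0)$ gives the closed loop eigenvalues $0$, $1/2$ and $\rho$. The stage cost is

$$\ell=y^2+\tau\big(\|s\|^2+\zeta^2+(b-\zeta)^2+\|\hat s\|^2+\hat b^2+\hat r^2+r^2+a^2\big).$$

The input constraints are $\underline r\le r\le U$ and $|a|\le M$. The state constraints are

$$\xi_j^\top\hat s+\alpha_j\pm\hat b-\hat r\le M\quad\text{for all }j, \tag{12a}$$
$$\pm b+\beta(y-\gamma)\le M, \tag{12b}$$
$$s,\hat s\in S,\quad|\zeta|\le4\Lambda\bar w,\quad|y|,|\hat r|\le U,\quad|b|,|\hat b|\le M. \tag{12c}$$

The rows (12a) have level $\epsilon$. All other levels, including $\epsilon_u$ and $\epsilon_T$, are zero. The origin satisfies every constraint strictly. With $\mathbb X$ the polytope (12), we set

$$\mathbb X_T=\{x\in\mathbb X:\ c^\top s\ge\underline r,\ \phi(s)+|b|-c^\top s\le M\},\qquad C_T^\infty=\{(x,u)\in C_T:x\in\mathbb X\}.$$

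The dominant cost is that of $y$, a slow average of $r$. The controller gains a little by letting $b$ follow $\zeta$, and so uses up the slack $M$ in (12a). One step later, this forces $r\ge\phi(s)$, and $\phi(s)$ has mean $\gamma$. The predictions miss this loss, because the zero mean feedback $c^\top s$ meets the same requirement with probability at least $1-\epsilon$. Constraint (12b) serves to keep $L$ small.

**Proposition 4.** These data form a design with $\mathbb F=\mathbb X$ and $\epsilon_f\le\epsilon$. For $x\in\mathbb X$, with $\kappa_l=\bar r(1-\rho^{l-1})$, the constraints of (5) are equivalent to

$$\max\{\underline r,\ \phi(s)+|b|-M\}\le r_0\le U,\qquad0\le r_l\le U-\bar r\quad(1\le l<T), \tag{13a}$$
$$|a_l|\le M-\beta(y_{l+1}+\kappa_{l+1}-\gamma)_+\quad(0\le l<T), \tag{13b}$$
$$|a_{T-2}|\le M-D+r_{T-1},\qquad|a_{T-1}|\le M-D. \tag{13c}$$

*Proof.* The box (12c) is invariant under all admissible inputs and disturbances.

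*Terminal region.* On $\mathbb X_T$, the input $Kx$ is admissible and the successor satisfies (12a). The successor has $b=0$ and $s\in\mathbb W$, so it also satisfies (12b) and the two inequalities defining $\mathbb X_T$. Thus $\mathbb X_T$ is a valid terminal region.

*Tightening.* For $l\ge1$, the nominal $s_l$ is zero and $Ke_l=(c^\top w_{l-1},0)$. This gives the bounds on $r_l$. Every disturbed prediction then has admissible inputs, so the tightened box constraints are redundant. The error in $b$ is zero and the largest error in $y_l$ is $\kappa_l$. Hence (12b), imposed at $l=T$ through $\mathbb X_T$, and $|a_l|\le M$ give (13b).

At $l=1$, the rows (12a) have no error and give $r_0\ge\phi(s)+|b|-M$. For $2\le l<T$ they read

$$\alpha_j+q_\epsilon\big((\xi_j-c)^\top W\big)+|a_{l-2}|-r_{l-1}\le M.$$

These are redundant, because the first two terms have a nonpositive sum by (10). The terminal row $c^\top s\ge\underline r$ holds automatically, and the remaining terminal rows give (13c).

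*Feasibility.* The intervals in (13a) are nonempty, and (13a) implies $y_l+\kappa_l\le U$. The right-hand sides in (13b) and (13c) are then nonnegative, so $a=0$ is feasible. Since $w$ enters only $s^+$, every feasible input leads into $\mathbb X$. Thus $C_T^\infty$ is a valid first step set, and it adds no constraint on $\mathbb X$.

*Candidate.* Let $w\in\mathbb W$ satisfy $\phi(w)\le c^\top w$. The candidate shifts $(r_l,a_l)$, appends zeros, and adds $c^\top w$ to its first entry $\tilde r_0$. Then $\underline r\le\tilde r_0\le U$ and

$$\tilde r_0=r_1+c^\top w\ge\phi(w)\ge\phi(w)+|a_0|-M,$$

so (13a) holds. For $1\le l<T$,

$$\tilde y_l+\kappa_l=y_{l+1}+\tau\rho^{l-1}c^\top w+\kappa_l\le y_{l+1}+\kappa_{l+1}.$$

Together with $\tilde a_{T-1}=0$, this gives (13b). Finally, (13c) follows from $|a_{T-1}|\le M-D$. By (10), $\epsilon_f\le\epsilon$. ∎

**Remark 1.** The sets $\mathbb X_T$ and $C_T^\infty$ are the maximal ones within $\mathbb X$. Some such restriction is needed for the boundedness assumed in [1], because $A$ is singular.

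Setting $r_l=a_l=0$ for $l\ge T$, the cost in (5) becomes

$$\sum_{l\ge0}y_l^2+\tau J_0(x,v), \tag{14}$$

where the quadratic form $J_0$ does not depend on $\tau$.

**Proposition 5.** After a rescaling of the state coordinates other than $s$,

$$\sigma^2=O(\tau),\qquad L_P=O(\tau),\qquad L\le\gamma+\delta+O(\tau).$$

*Proof.* The undisturbed trajectory from $B_ww$ under $u=Kx$ has $y_l=\tau\rho^{l-1}c^\top w$ for $l\ge1$. Since $1-\rho^2\ge\tau$, we get $B_w^\top PB_w=O(\tau)$, which proves the first two claims.

Let $x,x'\in\mathbb X$ differ only in their components $s,s'$. If $y\ge\gamma+\delta$, then (12b) gives $|b|-M\le-2U$. The lower bound on $r_0$ is then $\underline r$ at both states, so the feasible sets coincide. By (14), $V(x')-V(x)\le O(\tau)\|s-s'\|$.

If $y<\gamma+\delta$, start from the optimal plan at $x$. Raise $r_0$ by the least $\omega\ge0$ for which (13a) holds at $x'$. Then $\omega\le\|s-s'\|$, and $y_l$ grows by $\tau\rho^{l-1}\omega$ for $l\ge1$. Moving each $a_l$ toward zero by $\min\{|a_l|,\beta\tau\omega\}$ restores (13b) and preserves (13c).

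The new predictions satisfy $y_l'\le\rho^lY$ with $Y=\gamma+\delta+\tau TU\rho^{-T}$. Therefore

$$\sum_{l\ge1}\big((y_l')^2-y_l^2\big)\le\sum_{l\ge1}2y_l'(y_l'-y_l)\le\frac{2\tau\rho}{1-\rho^2}Y\omega\le Y\omega.$$

The term $\tau J_0$ changes by $O(\tau)\|s-s'\|$. Exchanging $x$ and $x'$ shows that $V$ is $(\gamma+\delta+O(\tau))$-Lipschitz in $s$.

The set $\mathbb X$ is the product of $S$ and a polytope in the other coordinates. Multiplying those coordinates by a large factor makes $V$ $\tau$-Lipschitz in them. This change of coordinates leaves $B_w$, $\sigma^2$, $L_P$, $\epsilon_f$ and all closed loop costs unchanged. ∎

We keep using the unscaled variables, and write $y(k)$, $r(k)$ and so on for their closed loop values.

**Proposition 6.** If $8\tau U^2\le\delta^2$, then $\liminf_{k\to\infty}\mathbb E\|x_k\|_Q^2\ge(\gamma-\delta)^2$ for every $x_0\in\mathbb X$.

*Proof.* Since $T\ge3$, the variable $a_0$ is constrained only by (13b) with $l=0$, where $\kappa_1=0$. It enters the cost through $\tau(2a_0^2+(a_0-\zeta_1)^2)$. Thus $a_0^*$ is the projection of $\zeta_1/3$ onto its admissible interval. The one-step predictions of $y$, $\zeta$ and $b$ are exact, so for $k\ge1$

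$$y(k)\le\gamma,\ \ |\zeta(k)|\ge3M\quad\Longrightarrow\quad|b(k)|=M\quad\Longrightarrow\quad r(k)\ge\phi(w_{k-1}). \tag{15}$$

Let $\chi_k=(\gamma-y(k))_+\le2U$. From (11), $\chi_{k+1}\le|\rho\chi_k+\tau(\gamma-r(k))|$, and hence

$$\chi_{k+1}^2\le\rho^2\chi_k^2+2\rho\tau\chi_k(\gamma-r(k))+4\tau^2U^2.$$

Whenever $\chi_k>0$, (15) gives $r(k)\ge\phi(w_{k-1})-2U\mathbf 1\{|\zeta(k)|<3M\}$. Moreover, $\chi_k$ is a function of $x_{k-1}$ and so is independent of $w_{k-1}$. Using $\mathbb E\phi(W)=\gamma$, we obtain

$$\mathbb E\chi_{k+1}^2\le\rho^2\,\mathbb E\chi_k^2+8\tau U^2\,\mathbb P\{|\zeta(k)|\le3M\}+4\tau^2U^2.$$

The uncontrolled state $\zeta(k)$ converges in distribution to $\Lambda Z$. By the choice of $\Lambda$ and $1-\rho^2\ge\tau$,

$$\limsup_k\mathbb E\chi_k^2\le\delta^2/2+4\tau U^2\le\delta^2.$$

Thus $\liminf_k\mathbb Ey(k)\ge\gamma-\delta$. The claim follows from $\|x\|_Q^2\ge y^2$ and Jensen's inequality. ∎

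### D. Resulting Sharp Bound

**Theorem 1.** Let $W$ be as in Section II and $\epsilon\in(0,1)$.

(a) Every design with $\epsilon_f\le\epsilon$ satisfies, for all $x_0\in\mathbb F$,

$$\limsup_{t\to\infty}\frac1t\sum_{k=0}^{t-1}\mathbb E\,\ell(x_k,u_k)\le\sigma^2+\Gamma(\epsilon)(L+L_P).$$

(b) Let $0<\theta<\Gamma(\epsilon)$, $N\ge1$ and $T\ge3$. There is a design with horizon $T$, $2d+5$ states, two inputs and $\epsilon_f\le\epsilon$ such that, for all $x_0\in\mathbb F$, including $x_0=0$,

$$\liminf_{k\to\infty}\mathbb E\|x_k\|_Q^2>N\sigma^2+\theta(L+L_P).$$

*Proof.* Part (a) follows from Proposition 1(a). For (b), take $\gamma>\theta$ from Proposition 3 and choose $\delta\in(0,\gamma)$ with $(\gamma-\delta)^2>\theta(\gamma+\delta)$. Apply Propositions 4–6 with $\tau$ sufficiently small. ∎

**Remark 2.** The right-hand side of (1) is at most $\sigma^2+\epsilon L\bar w$. Taking $\theta=N\epsilon\bar w$ shows that (1) can fail by any factor $N$ with $1\le N<\Gamma(\epsilon)/(\epsilon\bar w)$. If $\epsilon>\epsilon^*$, take $\theta=N$ and multiply $Q$ and $R$ by a common factor, which does not change the controller. The average cost is then unbounded over the designs with $\epsilon_f\le\epsilon$ and $\sigma^2+L+L_P=1$.

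**Remark 3.** Our terminal region is robustly invariant. The bound $\sigma^2$ of [1, Remark 4] thus fails by an arbitrary factor whenever $\Gamma(\epsilon)>0$. If $W$ has a density, cutting off a half-space of probability $\epsilon$ shows that this holds for every $\epsilon\in(0,1)$.

### E. The LQ-Optimal Gain

For the LQ-optimal gain, the convergence result of [2] makes the excess cost a transient. The next result determines its worst-case size and shows that it can last exponentially long.

**Theorem 2.** Let $0<\theta<\Delta(\epsilon)$ and $N\ge1$. There is $c_0>0$ such that, for every sufficiently large $T$, some design with horizon $T$, LQ-optimal gain, $2d+6$ states, three inputs and $\epsilon_f\le\epsilon$ has an initial state with

$$\mathbb E\|x_k\|_Q^2>N\sigma^2+\theta L_0\qquad\text{for }1\le k\le e^{c_0T}.$$

For this design, (8) fails with $\mathcal E=\theta L_0$. Hence the coefficient $\Delta(\epsilon)$ in Proposition 1(c) is optimal.

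*Proof.* *Design.* Approximate $\operatorname{dist}(\cdot,F)$ from below by the maximum of zero and finitely many supporting affine functions. For suitable $F$, this gives $\phi\ge0$ satisfying (10) with $c=0$. Fix $0<\delta\le\gamma/6$ with

$$(\gamma-4\delta)^2>\theta(\gamma+3\delta).$$

Put $\tau=\ln(U/\delta)/(T-3)$, so that $\rho^{T-3}U\le\delta$. In this proof, constants in $O(\cdot)$ do not depend on $T$.

Modify the design of Section III-C as follows.

- Delete $\zeta$.
- Add an input $p$ with $|p|\le U$, and states $\hat y^+=y$ and $\hat p^+=p$.
- Add to $\mathbb X$ the level zero constraints $|\hat y|,|\hat p|\le U$ and $\hat y-\hat p-\delta b/M\le\delta$.
- Add $y\le\delta$ to the definition of $\mathbb X_T$.

Take $K=0$ and the positive definite cost

$$\ell=\hat p^2+\rho(y-\hat y)^2+\tau^2\hat y^2+\tau\big(\|s\|^2+\|\hat s\|^2+b^2+\hat b^2+\hat r^2+r^2+a^2+p^2\big).$$

Its second and third terms add up to $(y-\rho\hat y)^2+\tau(\hat y^2-y^2)$, and the last part telescopes. The cost in (5) is therefore

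$$\|x\|_P^2+\sum_{l<T}\big((1+\tau)p_l^2+3\tau a_l^2+(2\tau+\tau^2)r_l^2\big).$$

There is no cross term between state and inputs, so $K=0$ is LQ-optimal. Also $\sigma^2=2\tau\mathbb E\|W\|^2$.

The set $\mathbb X_T$ is still invariant. As in Proposition 4, the constraints are (13) with $\underline r=\bar r=0$, together with

$$y_l-\delta-\delta a_l/M\le p_l,\quad|p_l|\le U\quad(0\le l<T),\qquad y_T\le\delta. \tag{16}$$

Shifting and appending zeros preserves (16), so $\epsilon_f\le\epsilon$.

Call a plan *reduced* if $r_l=0$ for $l\ge1$, all $a_l\ge0$, $a_{T-2}=a_{T-1}=0$, and $p_l=(y_l-\delta-\delta a_l/M)_+$. A reduced plan satisfying (13a) has $y_l\le\delta$ for $l\ge T-2$, and so satisfies (13c) and (16). The reduced plan with $r_0=U$ and $a=0$ shows that $\mathbb F=\mathbb X$.

Any feasible plan can be reduced by setting the offending $r_l$ and $a_l$ to zero and then redefining $p$. This preserves feasibility and does not raise the cost. Hence the optimal plan is reduced.

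*Lipschitz constant.* As in Proposition 5, $V_0$ does not depend on $s$ when $y\ge\gamma+\delta$. Otherwise, raise $r_0$ by $\omega\le\|s-s'\|$, replace $a_l$ by $(a_l-\beta\tau\rho^l\omega)_+$, and update $p_l$. The new plan is feasible, and for $l\ge0$

$$0\le p_l'-p_l\le(1+\delta/U)\tau\rho^{l-1}\omega,\qquad p_l'\le\rho^{l-1}(\gamma+\delta+\tau U).$$

We have $2\tau\sum_{l\ge0}\rho^{2l-2}=1+O(\tau)$ and $(1+\delta/U)(\gamma+\delta)\le\gamma+3\delta$. The cost thus grows by at most $(\gamma+3\delta+O(\tau))\omega$. After rescaling as before, $L_0\le\gamma+3\delta+O(\tau)$.

*Closed loop.* Let $T$ be so large that $2\tau U\le\delta$ and $3\tau M^2<\delta^2$. For $y\ge3\delta$, the function

$$a\mapsto(1+\tau)(y-\delta-\delta a/M)_+^2+3\tau a^2$$

is strictly decreasing on $[-M,M]$, so $a_0^*$ takes its largest admissible value. If $k\ge1$ and $4\delta\le y(k)\le\gamma$, then $y(k-1)\ge3\delta$. It follows that $b(k)=M$ and $r(k)\ge\phi(w_{k-1})$.

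Start from $y(0)=\gamma$, with all other coordinates zero. Suppose $k$ is the first time with $y(k)<\gamma-2\delta$, and let $j<k$ be the last earlier time with $y(j)\ge\gamma$. Then $y(j+1)\ge\gamma-\delta$, and $r(i)\ge\phi(w_{i-1})$ for $j<i<k$. Solving the recursion for $y$ gives

$$\tau\sum_{i=j+1}^{k-1}\rho^{k-1-i}\big(\phi(w_{i-1})-\gamma\big)<-\delta.$$

For fixed $j$ and $k$, the summands are independent and centered, and their squared ranges sum to at most $\tau U^2$. Hoeffding's inequality [13] and a union bound yield

$$\mathbb P\Big\{\min_{k\le t}y(k)<\gamma-2\delta\Big\}\le t^2\exp\big(-2\delta^2/(\tau U^2)\big).$$

For $c_0=\delta^2/(2U^2\ln(U/\delta))$ and $t=\lfloor e^{c_0T}\rfloor$, the right-hand side tends to zero as $T\to\infty$.

By (16), $\hat p(k)\ge y(k-1)-2\delta$. Hence

$$\mathbb E\|x_k\|_Q^2\ge(1-o(1))(\gamma-4\delta)^2\qquad(1\le k\le t).$$

For large $T$, this exceeds $N\sigma^2+\theta L_0$ by a positive constant independent of $T$. Since $V(x_0)=O(T)$, inequality (8) fails at time $t$. ∎

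## IV. Examples

The table compares the coefficient in (1) with the sharp one. All entries follow from Proposition 2.

| Disturbance | $\epsilon\bar w$ | $\Gamma(\epsilon)$ |
|---|---|---|
| Uniform on $[-1,1]$, with $\epsilon<1/2$ | $\epsilon$ | $2\epsilon^2$ |
| Planar Gaussian truncated to a disc, as in [1], with $\epsilon\to0$ | $\Theta(\epsilon)$ | $\Theta(\epsilon^{5/3})$ |
| $\pm1$ with probability $\epsilon<1/2$ each, otherwise $0$ | $\epsilon$ | $2\epsilon$ |
| Uniform on $[-1,0]$ with probability $\epsilon_0<\min\{\epsilon,1/2\}$, otherwise uniform on $[0,\epsilon_0/(1-\epsilon_0)]$ | $\epsilon$ | $\infty$ |

### A. Improved Guarantees

For the uniform distribution and $\epsilon_f=0.05$, the excess over $\sigma^2$ is at most $0.005L$. This is one tenth of the corresponding term in (1), and it cannot be reduced. For the disturbance of the DC-DC converter example in [1], the exponent of $\epsilon_f$ improves from $1$ to $5/3$, and no larger exponent holds for all designs.

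### B. Failure of the Linear Bound

The third row shows that the factor $2$ in Proposition 1(b) is optimal, so symmetry alone does not rescue (1).

In the fourth row, the disturbance has a bounded unimodal density and Tukey depth $\epsilon_0$. Take $\epsilon_0=0.005$. There are then designs with $\sigma^2+L+L_P=1$ and arbitrarily large average cost, although at every state the candidate remains feasible with probability at least $0.99$.

## V. Conclusions and Further Work

Allowing the candidate to fail has two costs: the disturbance may leave the set on which the plan survives, and its restriction to that set is biased. The transport cost $\Gamma$ measures their combined worst-case effect exactly. For a general gain, a bound in terms of $\sigma^2$, $L$ and $L_P$ holds below the Tukey depth of the mean and is impossible above it. For the LQ-optimal gain, only the first cost remains, and it is measured by $\Delta$.

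These are worst-case statements. The plants are built for the given distribution and accuracy, and in Theorem 2 they also depend on the horizon. Sharp bounds for a fixed plant remain open, as does the case of correlated disturbances.
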